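\documentclass{article}
\usepackage{amssymb, amsmath, amsthm, enumitem, fullpage, hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{pro}{Problem}
\newtheorem{col}{Corollary}
\newtheorem{eg}{Example}
\newtheorem{hyp}{Hypothesis}
\newcommand{\fl}{\lfloor d/2\rfloor}
\newcommand{\ce}{\lceil d/2\rceil}
\newcommand{\KL}{\mathrm{KL}}

\title{Fair Top-$k$ Selection with Many Groups:\\ Tight Bounds under Orthogonal Vectors Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-level-based algorithm finds a fair linear scoring function by inspecting every top-$k$ set that a weight vector can produce. We show that, with many protected groups, this is essentially necessary. Fix the number $d\ge2$ of scoring attributes, and consider $n$ candidates in general position. Under the $d$-Orthogonal Vectors hypothesis, deciding whether quotas on $\omega(\log n)$ groups can be met takes time $n^{\fl-o(1)}k^{\ce-1}$ at every polynomial scale of $k$. For $n^{o(1)}$ groups, we match this bound up to a factor $n^\varepsilon$ for all $k=n^{o(1)}$ and, on each dataset, for almost all $k$. Under a non-uniform form of the hypothesis, the worst-case exponent is exactly that of the $k$-set problem, in every dimension and at every scale of $k$. Under the same form, for $k=n^{o(1)}$, scanning a precomputed list of the top-$k$ sets is essentially optimal on each individual dataset. If fairness is measured by Kullback--Leibler divergence and $k$ is polynomial in $n$, the worst-case lower bounds need only $\omega(1)$ disjoint groups. Our lower bounds do not cover quotas on a constant number of groups.
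\end{abstract}

\section{Introduction}
Admissions offices, employers and search engines often rank candidates by a weighted sum of attributes and keep the best $k$. The weights determine how well each protected group is represented in the result. Asudeh et al.~\cite{asudeh} proposed to search for weights that give a fair result, so that all candidates are judged by one rule. Cai studied the complexity of this search, first for one protected group~\cite{cai25} and then for several~\cite{cai26}.

The running time guarantees in Cai's papers come from the $k$-level-based algorithm. It walks through all top-$k$ sets that linear scoring functions can produce and tests each one. For polylogarithmic $k$ and a constant number of groups, it takes $\tilde O(n^{\fl})$ time. The basic question is whether this walk is needed.

The lower bounds in~\cite{cai26} do not answer the question. They use datasets in which all candidates have the same attributes, so the weights play no role and the difficulty lies in breaking a tie. The lower bounds in~\cite{cai25} need large $k$ and $d\ge3$. One of them holds in a restricted decision tree model. Another rests on the 3SUM hypothesis, which has since been refuted~\cite{avw}.

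\begin{eg}
A committee scores applicants on four attributes and awards four fellowships, subject to quotas on a few dozen overlapping groups. No five applicants ever tie. A proposed weight vector is then easy to check. However, the possible weight vectors may produce about $n^2$ different sets of winners. The committee would like to learn whether one of them is fair without looking at them all.
\end{eg}

\subsection{Our contributions}
We answer this question for many groups, under the $d$-Orthogonal Vectors ($d$-OV) hypothesis used in~\cite{cai26} and a non-uniform form of it. Throughout, $d\ge2$ is fixed and datasets are in general position, so at most $d$ candidates tie.

\begin{itemize}
\item \textbf{An explicit bound.} Let $B(n,k)=n^{\fl}k^{\ce-1}$. Under $d$-OV, quotas on $\omega(\log n)$ groups require time $B(n,k)/n^{o(1)}$ at every scale $k=O(n^\beta)$, $0\le\beta\le1$ (Theorem~\ref{thm:lower}). For $n^{o(1)}$ groups, time $B(n,k)\,n^\varepsilon$ suffices when $k=n^{o(1)}$. It also suffices for almost all $k$ on each dataset (Corollary~\ref{col:typical}).

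\item \textbf{The exact worst-case exponent.} Under non-uniform $d$-OV, with between $\omega(\log n)$ and $n^{o(1)}$ groups, the exponent of the problem equals the exponent of the $k$-set problem of discrete geometry (Theorem~\ref{thm:main}). Here real attributes are accessed through constant-size predicates. The proof does not need the value of the exponent.

\item \textbf{Hardness of every dataset.} Take any dataset and suppose it has $S$ top-$k$ sets. Under non-uniform $d$-OV, quotas on $\omega(\log n)$ groups require time $S/(k^dn^{o(1)})$, even for an algorithm with polynomial advice tailored to this dataset (Theorem~\ref{thm:every}). For $k=n^{o(1)}$ and $n^{o(1)}$ groups, scanning the top-$k$ sets matches this bound.

\item \textbf{Few groups.} Suppose that we minimize the Kullback--Leibler divergence between the composition of the selected set and that of the dataset. For $\beta>0$, both worst-case lower bounds then hold with only $\omega(1)$ disjoint groups (Theorems~\ref{thm:kl} and~\ref{thm:lower}).
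\end{itemize}

A geometric reduction usually builds a point set that encodes its input. Ours keep the point set fixed and encode the input in the group labels alone. Each top-$k$ set then tests one tuple of vectors for orthogonality, and random relabelings cover all tuples. The more top-$k$ sets there are, the fewer relabelings are needed.

\subsection{Related work}
The $k$-set problem goes back to Erd\H{o}s, Lov\'asz, Simmons and Straus~\cite{elss}, who conjectured that $n$ points in the plane have $n^{1+o(1)}$ halving lines. See~\cite{dey,toth} for classical bounds and~\cite{openai,three,selection} for recent upper bounds. Such bounds give fast algorithms for problems solved by walking along a level. Our result is a conditional converse for fair selection. Munteanu, Omlor and Phillips~\cite{mop} prove lower bounds for the related problem of linear classification, from affine degeneracy and $k$-SUM. Optimality on each dataset is in the spirit of instance optimality~\cite{abc} and universal optimality~\cite{dijkstra}. Divergence is used as a measure of fairness in rankings in~\cite{yang,geyik}.

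We borrow several tools. Karthik and Manurangsi~\cite{km} cover a complete bipartite graph by copies of a dense geometric graph in their work on closest pairs. Lemma~\ref{lem:cover} applies that idea to hypergraphs of any density. Lemma~\ref{lem:dim} is a $d$-wise version of the dimension reduction of Saha, Xu and Ye~\cite{sxy}, which builds on Williams~\cite{williams} and Chen~\cite{chen}. The use of number fields for this purpose comes from~\cite{sxy}. Our algorithm uses standard random sampling and cutting techniques~\cite{cs,chazelle,matousek,abms}.

\section{Preliminaries and problem definition}
A dataset consists of $n>d$ candidates $c$, each with a point $p(c)\in\mathbb R^d$. It is in \emph{general position} if no $d+1$ candidates lie on a hyperplane. Let $W=\{w\in\mathbb R^d: w\ge0,\ \|w\|_1=1\}$. A set $T$ of $k\ge1$ candidates is a \emph{top-$k$ set} of $w\in W$ if there is a threshold $\lambda$ with $w\cdot p(c)\ge\lambda$ for $c\in T$ and $w\cdot p(c)\le\lambda$ for $c\notin T$. A candidate \emph{dominates} another if it is strictly larger in every attribute. A top-$k$ set that contains $c$ contains every candidate that dominates $c$.

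\begin{pro}[Fair Top-$k$ Selection~\cite{cai26}]\label{pro:quota}
The input is a dataset, an integer $k$, a nonempty polytope $V\subseteq W$, and $n_p$ sets of candidates called groups. Each group $G$ has quotas $L_G$ and $U_G$. Decide whether some $w\in V$ has a top-$k$ set $T$ with $L_G\le|T\cap G|\le U_G$ for every $G$.
\end{pro}

The optimization versions in~\cite{cai26} also receive a reference vector $w^o$. They ask for a solution that minimizes $\|w-w^o\|_1$ or maximizes the utility $\sum_{c\in T}w^o\cdot p(c)$. Our lower bounds hold for the decision version, and our algorithm handles both objectives.

\begin{pro}[Minimum-Divergence Selection]\label{pro:kl}
The input is a dataset, $k$, $V$, and a partition of the candidates into $n_p$ groups. Compute, within $n^{-d-1}$, the minimum over all top-$k$ sets $T$ of vectors in $V$ of
\[
\KL(T)=\sum_G\frac{|T\cap G|}{k}\,\ln\frac{|T\cap G|/k}{|G|/n}.
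\]
\end{pro}

We always assume that $V$ is described by $n^{o(1)}$ inequalities.

\paragraph{The $k$-set exponent.}
A \emph{$j$-facet} of a point set $P$ in general position is an oriented hyperplane through $d$ of its points with exactly $j$ points strictly on its positive side. We call it \emph{positive} if all coordinates of its normal are positive, and we then identify it with its $d$ points. Let $e_j(P)$ be the number of positive $j$-facets. Let $K_d(n,k)$ be the maximum of $e_j(P)$ over $|P|\le n$ and $j\le k$.

This is the $k$-set function in its usual facet form. Positivity costs at most a factor of two. Indeed, at least half of the $j$-facets have normals in a common open halfspace. These normals lie inside a simplicial cone, which a linear change of coordinates turns into the positive orthant. For $0\le\beta\le1$, put
\[
\kappa_d(\beta)=\limsup_{n\to\infty}\frac{\log K_d(n,n^\beta)}{\log n},
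\qquad
\mu_d(\beta)=\fl+\beta(\ce-1).
\]
Clarkson and Shor~\cite{cs} proved that, for $|P|=n$ and $k\ge1$,
\begin{equation}\label{eq:cs}
\sum_{j\le k}e_j(P)=O\bigl(k\cdot B(n,k)\bigr).
\end{equation}
An instance has \emph{scale $\beta$} if $k\le(d+2)n^\beta$.

\paragraph{Model of computation.}
Algorithms are randomized word-RAM programs with $O(\log n)$-bit words and error probability at most $1/3$. We consider two kinds of attributes. \emph{Integer attributes} have $O(\log n)$ bits and may be used in any way. \emph{Real attributes} are accessed through \emph{predicates}, which return the sign of one of finitely many fixed polynomials at $O(1)$ input numbers. For the utility objective we also allow real arithmetic. The notation $\tilde O$ hides polylogarithmic factors.

\section{Hardness}
Boolean vectors are \emph{orthogonal} if no coordinate is $1$ in all of them. In the $d$-OV problem, we are given $d$ lists of $N$ vectors each and must decide whether some choice of one vector per list is orthogonal.

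\begin{hyp}[$d$-OV; see~\cite{vvw,cai26}]\label{hyp:u}
For every $\delta>0$ there is an $\alpha$ such that no randomized algorithm solves $d$-OV in dimension $\alpha\log N$ in $O(N^{d-\delta})$ time.
\end{hyp}

\begin{hyp}[Non-uniform $d$-OV]\label{hyp:n}
The same holds for algorithms that receive $O(N)$ words of advice depending only on $N$, and that need to work only for infinitely many $N$.
\end{hyp}

The $d$-OV hypothesis was originally derived from the strong exponential time hypothesis, which has been refuted (see~\cite{bg}). To our knowledge, neither hypothesis above has been refuted.

Our statements concern sequences of objects indexed by an infinite set of integers $n$. \emph{Advice of exponent $C$} is a string of $O(n^C)$ words for each such $n$. We always take $C$ to be an integer larger than $d$. We state Lemma~\ref{lem:cover} and Theorems~\ref{thm:every}--\ref{thm:kl} under Hypothesis~\ref{hyp:n}. Their proofs need only Hypothesis~\ref{hyp:u} in the \emph{uniform case}, where the objects and the advice exist for all large $n$ and can be computed in $O(n^C)$ time.

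\subsection{Hardness on every hypergraph}
A \emph{labeling} of a $t$-uniform hypergraph gives each vertex a color in $\{1,\dots,t\}$ and a vector in $\{0,1\}^{\alpha\log n}$. A set of $t$ vertices is \emph{good} if it has all $t$ colors and its vectors are orthogonal. A \emph{tester} has random access to a labeling. It must accept if some edge is good, and it must reject if no set of $t$ vertices is good.

\begin{lem}\label{lem:cover}
Assume Hypothesis~\ref{hyp:n}. For all $\delta>0$ and $C$ there is an $\alpha$ with the following property. Let $\mathcal H_n$ be a $t_n$-uniform hypergraph, $1\le t_n\le d$, with at most $n$ vertices and with $m_n$ edges. Then no tester for $\mathcal H_n$ with advice of exponent $C$ runs in $O(m_nn^{-\delta})$ time.
\end{lem}

\begin{proof}
Assume $\delta\le1$, and write $t=t_n$ and $m=m_n$. Let $\alpha_0$ be the constant that the hypothesis provides for $\delta/(2C)$, and put $\alpha=2C\alpha_0$. We use a tester to solve $d$-OV on lists $A_1,\dots,A_d$ of length $N$, where $n=\lfloor N^{1/C}\rfloor$. Index the lists by $\mathbb Z_N$, pad the vectors with zeros to dimension $\alpha\log n$, and identify the vertices with distinct elements of $\mathbb Z_N$.

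Fix a coloring in which at least $m/d^d$ edges have all $t$ colors. A random coloring achieves this in expectation, and the method of conditional expectations finds one in $O(n^{d+1})=O(N)$ time.

In one trial, choose $s\in\mathbb Z_N^d$ uniformly. Give a vertex $v$ of color $i$ the vector $A_i[v+s_i]$. If $i=1$, replace this vector by its coordinatewise product with $A_{t+1}[s_{t+1}],\dots,A_d[s_d]$. Run the tester $O(\log N)$ times and take the majority. Labels are computed only when the tester reads them, and its writes to memory are undone after each run.

If the lists have no orthogonal tuple, then no set is good. Suppose that the indices $y_1,\dots,y_d$ give an orthogonal tuple. An edge $\{v_1,\dots,v_t\}$ in which $v_i$ has color $i$ is good when
\[
s=(y_1-v_1,\dots,y_t-v_t,\;y_{t+1},\dots,y_d).
\]
Different edges give different values of $s$. A trial therefore has a good edge with probability at least $m/(dN)^d$, and $O(N^d/m)$ trials suffice. The total time is $O(N+N^dn^{-\delta}\log^2N)=O(N^{d-\delta/(2C)})$. The advice has $O(N)$ words, and in the uniform case it can be computed in $O(N)$ time. This contradicts the hypothesis.
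\end{proof}

The next lemma turns an algorithm for Problem~\ref{pro:quota} into a tester. Suppose that each vertex $v$ has an \emph{upper} candidate $v^+$, and possibly a \emph{lower} candidate $v^-$ dominated by $v^+$. All these candidates are distinct. Call $v$ \emph{open} in $T$ if $T$ contains $v^+$ and does not contain a lower candidate of $v$.

\begin{lem}\label{lem:pairs}
Suppose that, for some integer $j$, every edge is the set of open vertices of a top-$k$ set of a vector in $V$ that contains exactly $j$ lower candidates. Then a labeling can be tested by solving one instance of Problem~\ref{pro:quota} with $\alpha\log n+t+1$ groups. Each group membership is computable in constant time.
\end{lem}

\begin{proof}
For a set $X$ of vertices, let $G(X)$ consist of the upper candidates of the vertices in $X$ and the lower candidates of the vertices outside $X$. If $v^-$ is in a top-$k$ set $T$, then so is $v^+$. Hence
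\[
|T\cap G(X)|=\#\{\text{lower candidates in }T\}+\#\{v\in X: v\text{ is open in }T\}.
\]
We impose three kinds of quotas. The count of $G(\emptyset)$ must be $j$. For each color class $X$, the count of $G(X)$ must be $j+1$. For each coordinate, with $X$ the set of vertices whose vector is $0$ there, the count of $G(X)$ must be at least $j+1$. These quotas hold if and only if $T$ contains $j$ lower candidates and its open vertices form a good set.
\end{proof}

\subsection{Hardness of every dataset for small $k$}
In the following theorem, the attributes, $k$ and $V$ are fixed in advance, and the advice may depend on them in any way. Only the groups and their quotas vary.

\begin{thm}\label{thm:every}
Consider any sequence of datasets in general position, each with its own $k$ and $V$. Let $n$ be the number of candidates and $S$ the number of top-$k$ sets of vectors in $V$.
\begin{enumerate}[label=(\alph*)]
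\item With $O(k+S)$ words of advice, Problem~\ref{pro:quota} can be solved in $O((k+S)\,n_p)$ time.
\item Assume Hypothesis~\ref{hyp:n}. For all $\delta>0$ and $C$ there is an $\alpha$ such that no algorithm with advice of exponent $C$ solves Problem~\ref{pro:quota} for $\alpha\log n$ groups in $O(S\,k^{-d}n^{-\delta})$ time.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\mathcal F$ be the family of these top-$k$ sets.

(a) Join two sets of $\mathcal F$ if they differ by one swap. Two top-$k$ sets of the same $w$ differ only in tied candidates, so they lie in the same component. The regions $\{w\in V: T\text{ is a top-$k$ set of }w\}$ are closed and cover the connected set $V$. Hence the graph is connected. The advice lists one set and the swaps along a tour of a spanning tree. The algorithm follows the tour and maintains the group counts.

(b) We may assume $S\ge2$. A set $X$ is \emph{shattered} if every subset of $X$ has the form $T\cap X$ with $T\in\mathcal F$. No $d+1$ candidates $p_0,\dots,p_d$ are shattered. They are affinely independent, so there are reals $a_i$ with $\sum a_i=0$ and $\sum a_ip_i=(1,\dots,1)$. A top-$k$ set that contains exactly the $p_i$ with $a_i<0$ would give
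\[
1=\sum_i a_i\,(w\cdot p_i-\lambda)\le0 .
\]

Pajor's lemma~\cite{pajor} states that a finite family $\mathcal F$ shatters at least $|\mathcal F|$ sets. So for some $t$ with $1\le t\le d$, there are at least $(S-1)/d$ sets $X$ of size $t$, each contained in some $T_X\in\mathcal F$. Put each candidate in a set $R$ independently with probability $1/(2k)$. Then $T_X\cap R=X$ with probability at least $(2k)^{-d}/2$. Fix $R$ so that this holds for $\Omega(Sk^{-d})$ of the sets $X$. These sets are the edges of a hypergraph on $R$.

Lemma~\ref{lem:pairs} applies with $v^+=v$, no lower candidates, and $j=0$. The claim follows from Lemma~\ref{lem:cover}, used with $\delta/2$ to absorb the cost of computing the input.
\end{proof}

\begin{rmk}
General position was used only to bound the size of a shattered set. That size is also at most $k$. For constant $k\ge2$, the lower bound $S/n^{\delta}$ therefore holds for every dataset, with any number of ties, under non-uniform $k$-OV. If all candidates tie, then $S=\binom nk$, which is the case treated in~\cite{cai26}.
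\end{rmk}

\subsection{Hardness for all $k$}
The factor $k^{-d}$ above is the cost of keeping other labeled candidates out of $T_X$. We avoid this cost by replacing each point with a short chain of candidates whose labels cancel when the whole chain is selected. A set \emph{cuts} a chain if it contains some but not all of its members.

\begin{lem}\label{lem:chains}
Let $P$ be in general position and let $1\le b_0<b$. There is a dataset $Q$ in general position that consists of a chain $p_1,\dots,p_b$ for each $p\in P$, and any prescribed numbers of \emph{top} and \emph{bottom} candidates, with these properties.
\begin{enumerate}[label=(\roman*)]
\item Each $p_i$ dominates $p_{i+1}$. Every chain member is dominated by all top candidates and dominates all bottom candidates.
\item No top-$k$ set, for any $k$, cuts more than $d$ chains.
\item For each positive $j$-facet $F$ of $P$, some $w\in W$ ranks the following candidates strictly above all others: the top candidates, $j$ whole chains, and the first $b_0$ members of each chain of $F$.
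\end{enumerate}
If $P$ has integer attributes, then so does $Q$, and $Q$ can be computed in $|Q|^{O(1)}$ time, with an exponent depending only on $d$.
\end{lem}

\begin{proof}
Take a small $\eta>0$. Place $p_i$ within $\ell_\infty$-distance $\eta/4$ of $p+(b_0+\frac12-i)\,\eta\,(1,\dots,1)$. Place the top and bottom candidates far away in the directions $\pm(1,\dots,1)$. This gives (i).

The convex hull of a cut chain meets the threshold hyperplane. For small $\eta$, any $d+1$ points taken from the hulls of different chains are affinely independent. This gives (ii). For (iii), let $w\in W$ be the normal of $F$. The score of $p_i$ is within $\eta/4$ of $w\cdot p+(b_0+\frac12-i)\eta$, and no point of $P\setminus F$ lies on the hyperplane of $F$. So (iii) holds for small $\eta$.

Choose the candidates one at a time, avoiding all flats spanned by at most $d$ earlier ones. A grid with $2|Q|^d$ values per axis in the allowed region contains a valid choice. For integer $P$, the relevant nonzero determinants are at least $1$ in absolute value, so $\eta=|Q|^{-O(1)}$ suffices. Finally, rescale to integers.
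\end{proof}

For the rest of this section, $P_n$ is any set of at most $n$ points in general position, $j=j_n$ is any integer with $e_j(P_n)\ge1$, and $V=W$. The positive $j$-facets are the edges of a $d$-uniform hypergraph on $P_n$.

\begin{thm}\label{thm:twins}
Assume Hypothesis~\ref{hyp:n}. Let $Q_n$ be obtained from $P_n$ by Lemma~\ref{lem:chains} with $b=2$, $b_0=1$, no top candidates, and enough bottom candidates that $|Q_n|=2n$. Let $k=2j+d$. For all $\delta>0$ and $C$ there is an $\alpha$ such that no algorithm with advice of exponent $C$ solves Problem~\ref{pro:quota} on $Q_n$ for $\alpha\log n$ groups in $O(e_j(P_n)\,n^{-\delta})$ time.
\end{thm}

\begin{proof}
Put $p^+=p_1$ and $p^-=p_2$. By property (iii), each positive $j$-facet is the set of open vertices of a top-$k$ set with $j$ lower candidates. Apply Lemma~\ref{lem:pairs}, and then Lemma~\ref{lem:cover} with $\delta/2$.
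\end{proof}

\begin{rmk}
The top-$k$ sets in property (iii) involve no tie-breaking, so the theorem also holds if ties at the threshold are forbidden. Apart from the padding, every group contains exactly half of the candidates, and every nontrivial quota is within $d/2$ of the proportional share $k/2$.
\end{rmk}

\subsection{Hardness for a constant number of groups}
Lemma~\ref{lem:pairs} uses one group for each coordinate. With a constant number of groups, each group count must carry many coordinates at once. We first pack a Boolean vector into a constant number of small integers. We then use the Taylor expansion of the divergence to multiply these integers.

We need two published facts.
\begin{itemize}
\item There are a prime $q$ and a constant $\rho$ such that, for every power of two $f\ge2$, some totally real number field of degree $f$ has discriminant at most $\rho^f$ and has $q$ split completely. Such fields occur in an infinite unramified $2$-tower over a real quadratic field, in which $q$ and the real places split. These towers exist by the Golod--Shafarevich theorem; see~\cite{hm,tv}.
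\item For a lattice in $\mathbb R^f$, the covering radius times the length of a shortest nonzero dual vector is at most $f$~\cite{ban}.
\end{itemize}

\begin{lem}\label{lem:dim}
For all $\alpha,\gamma>0$ there is a constant $D$ with the following property. For all large $n$, there are a map $x:\{0,1\}^{\alpha\log n}\to\{0,\dots,\lfloor n^\gamma\rfloor\}^D$ and a set $Z\subseteq\mathbb Z$ such that $a^1,\dots,a^d$ are orthogonal if and only if
\[
X(a^1,\dots,a^d):=\sum_{l=1}^D\prod_{i=1}^d x_l(a^i)\in Z .
\]
Both $x$ and membership in $Z$ can be computed in $n^{o(1)}$ time.
\end{lem}

\begin{proof}
Let $D\ge2$. In expressions of the form $D^{O(\cdot)}$, the hidden constant depends only on $d$.

\emph{Short blocks.} Let $f\ge2$ be a power of two. Call an array of blocks $a_{i,l}\in\{0,1\}^f$, with $i\le d$ and $l\le D$, orthogonal if $a_{1,l},\dots,a_{d,l}$ are orthogonal for every $l$. We construct a map $\varphi:\{0,1\}^f\to\mathbb Z$ with $|\varphi|\le D^{O(f)}$ such that the value $\sum_l\prod_i\varphi(a_{i,l})$ determines whether the array is orthogonal.

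Take a field of degree $f$ from the first fact, with ring of integers $\mathcal O$ and embeddings $\sigma_1,\dots,\sigma_f$. The embeddings make $\mathcal O$ a lattice in $\mathbb R^f$. Its dual is the inverse different, whose nonzero elements have field norm at least $\rho^{-f}$ in absolute value. By the AM--GM inequality, they have length at least $\sqrt f/\rho$. Hence $\mathcal O$ has covering radius at most $\rho\sqrt f$.

Let $\nu$ be a power of $q$ with $D<\nu\le qD$. Since $q$ splits completely, the ring $\mathcal O/\nu\mathcal O$ is isomorphic to $(\mathbb Z_\nu)^f$. Each $a\in\{0,1\}^f$ thus has a representative $\theta(a)\in\mathcal O$ of length at most $\nu\rho\sqrt f$. For an array, put $\Theta=\sum_l\prod_i\theta(a_{i,l})$. Each coordinate of its image in $(\mathbb Z_\nu)^f$ counts the indices $l$ for which all $d$ blocks have a $1$ in that coordinate. This count is at most $D<\nu$. So the array is orthogonal if and only if $\Theta\in\nu\mathcal O$.

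Let $\Theta$ come from an orthogonal array and $\Theta'$ from a non-orthogonal one. Let $h_y$ be $1$ plus the sum of $\sigma_y(\theta)^2$ over the $2dD$ representatives $\theta$ involved. Then $|\sigma_y(\Theta-\Theta')|\le2Dh_y^{d/2}$. The average of the $h_y$ is $D^{O(1)}$, so AM--GM gives $\prod_y2Dh_y^{d/2}\le D^{O(f)}$. Every factor of this product is at least $1$. The nonzero algebraic integer $\Theta-\Theta'$ has norm at least $1$ in absolute value, and therefore
\[
|\sigma_1(\Theta)-\sigma_1(\Theta')|\ge D^{-O(f)} .
\]
Put $\varphi(a)=\lfloor H\sigma_1(\theta(a))\rfloor$. Then $H^{-d}\sum_l\prod_i\varphi(a_{i,l})$ is within $dD(\nu\rho\sqrt f+1)^{d-1}/H$ of $\sigma_1(\Theta)$. For a suitable $H=D^{O(f)}$, this error is less than half of the gap above. So $\varphi$ has the required property.

\emph{Long vectors.} We combine blocks by Chinese remaindering, as in~\cite{chen}. Let $L=\alpha\log n$, and let $f$ be the largest power of two that is at most $\frac12\log_2L$. Exhaustive search finds a valid $\varphi$ in $n^{o(1)}$ time, since there are $D^{O(f2^f)}$ maps to try and $2^{dDf}$ arrays to check. All values $\sum_l\prod_i\varphi(a_{i,l})$ lie in $[-R,R]$ for some $R=D^{O(f)}$.

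Let $s=\lceil L/(Df)\rceil$, and let $q_1,\dots,q_s$ be the first $s$ primes above $2R$. Each is $D^{O(f)}$, because $s\le2^{4f}$. Pad a vector $a$ with zeros and cut it into blocks $a[l,y]\in\{0,1\}^f$, for $l\le D$ and $y\le s$. Let $x_l(a)$ be the least nonnegative integer congruent to $\varphi(a[l,y])$ modulo $q_y$ for every $y$. The residue of $X$ modulo $q_y$ determines the value of the $y$th array, and hence whether that array is orthogonal. Let $Z$ be the set of integers whose $s$ residues all come from orthogonal arrays. Finally, $x_l(a)\le D^{O(L/D+f)}$. This is at most $n^\gamma$ if $D$ is a large enough constant and $n$ is large.
\end{proof}

\begin{thm}\label{thm:kl}
Assume Hypothesis~\ref{hyp:n}. For all $\delta,\gamma>0$ and $C$ there is a constant $g$ with the following property. Lemma~\ref{lem:chains} turns $P_n$ into a dataset $Q_n$ of at most $n^{1+\gamma}$ candidates, with a value $k\le(j+1)n^\gamma$, on which no algorithm with advice of exponent $C$ solves Problem~\ref{pro:kl} for $g$ groups in $O(e_j(P_n)\,n^{-\delta})$ time. This remains true if polynomially many bottom candidates are added, in a number divisible by $g$.
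\end{thm}

\begin{proof}
We turn such an algorithm into a tester for the hypergraph of positive $j$-facets. Take $\alpha$ from Lemma~\ref{lem:cover} for $\delta/2$ and $C$. Let $\gamma_0>0$ be small in terms of $\delta$, $\gamma$ and $d$. Take $D$, $x$ and $Z$ from Lemma~\ref{lem:dim} for $\alpha$ and $\gamma_0$. In expressions $n^{O(\gamma_0)}$, the hidden constant depends only on $d$. Other hidden constants may depend on $D$, and $n$ is large.

\emph{Step 1: guesses.} The tester tries every $\zeta\in Z$ with $0\le\zeta\le Dn^{d\gamma_0}$. Expanding the square gives
\[
(-1)^d\bigl(X(a^1,\dots,a^d)-\zeta\bigr)^2=\sum_l\prod_{i=1}^d\xi_{i,l},
\]
with $D^2+D+1$ terms, where the integer vector $\xi_i$ depends only on $i$, $\zeta$ and $a^i$. For each $i$, add an index $l$ at which only $\xi_i$ may be nonzero, and use it to make $\sum_l\xi_{i,l}=0$. The identity is unchanged. Identify the indices with $\mathbb Z_J$, where $J=D^2+D+1+d$. All entries have absolute value at most $Y=\lceil n^{3d\gamma_0}\rceil$.

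Each vertex of color $i$ now has a vector $\xi_i$. Its \emph{signature} is the list of power sums $\sum_l\xi_{i,l}^{\,e}\in[-JY^e,JY^e]$ for $2\le e\le d$. The tester also tries every choice of one signature for each color. A vertex is \emph{active} if it has the signature chosen for its color. In total there are $n^{O(\gamma_0)}$ guesses.

\emph{Step 2: products from sums.} Let $\mathbb A=(\mathbb Z_J)^{d-1}$, with unit vectors $\mathbf e_1,\dots,\mathbf e_{d-1}$. A vertex of color $i$ defines a function $z_i:\mathbb A\to\mathbb Z$ by
\[
z_i(l\,\mathbf e_i)=\xi_{i,l}\quad(i<d),\qquad z_d(-l,\dots,-l)=\xi_{d,l},
\]
and $z_i=0$ elsewhere. Let $\Gamma=\{u\in\mathbb A^d:u_1+\dots+u_d=0\}$. Take one active vertex of each color, and put $y_u=\sum_iz_i(u_i)$ for $u\in\Gamma$.

Expand $\sum_uy_u^{\,e}$ into monomials. Any $d-1$ components of $u$ range independently over $\mathbb A$. So a monomial that omits some $z_i$ has a sum that is determined by the signatures. For $e\le d$, the only other monomial is $\prod_iz_i(u_i)$, whose sum over $\Gamma$ is $\sum_l\prod_i\xi_{i,l}$. Hence there are integers $c_e=O(Y^e)$, computable from the guesses, such that
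\begin{equation}\label{eq:moments}
\sum_uy_u^{\,e}=c_e\quad(2\le e<d),\qquad\sum_uy_u^{\,d}=c_d+(-1)^d\,d!\,(X-\zeta)^2 .
\end{equation}

Put $h=Y^2$, $M_0=Y^{d+2}$ and $M=jh+M_0$. Let $\psi(y)=(M+y)\ln(1+y/M)-y$. This function is convex and nonnegative, with $\psi(0)=\psi'(0)=0$ and $\psi''(y)=1/(M+y)$. Its Taylor coefficient of degree $e\ge2$ is $(-1)^eM^{1-e}/(e(e-1))$. Define
\[
\tau=\sum_{e=2}^d\frac{(-1)^e\,c_e}{e(e-1)M^{e-1}}=O(Y^2/M).
\]
Since $|y_u|\le dY$, the Taylor remainders after degree $d$ add up to $O(Y^{d+1}M^{-d})=o(M^{1-d})$. So \eqref{eq:moments} gives
\begin{equation}\label{eq:taylor}
\Bigl|\sum_{u\in\Gamma}\psi(y_u)-\tau-(d-2)!\,M^{1-d}(X-\zeta)^2\Bigr|\le\tfrac14M^{1-d}.
\end{equation}

\emph{Step 3: the instance.} There is one \emph{data group} for each $u\in\Gamma$, and there are two \emph{control groups} $i^+,i^-$ for each color $i$. Put $g=|\Gamma|+2d$ and $k=gM$. Apply Lemma~\ref{lem:chains} with $b=gh$ and $b_0=|\Gamma|Y+h$. Every chain has $h$ members of every group. The chain of an active vertex of color $i$ lists them in this order:
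\begin{enumerate}
\item $Y+z_i(u_i)$ members of each data group $u$, which is $|\Gamma|Y$ members in total;
\item the $h$ members of $i^+$, and then the $h$ members of $i^-$;
\item for each other color $m$, the $h$ members of $m^-$, and then the $h$ members of $m^+$;
\item the remaining members of the data groups.
\end{enumerate}
The chain of an inactive vertex consists of part 3, taken over all colors, followed by part 4.

The top candidates comprise $M_0-dY$ members of each data group, $M_0-h$ members of each $i^+$, and $M_0$ members of each $i^-$. Their number is $gM_0-db_0=k-jb-db_0$. The bottom candidates comprise $dY$ members of each data group and $h$ members of each $i^+$. Any additional bottom candidates are spread evenly over the groups.

The attributes and $k$ do not depend on the labeling or the guesses. For small $\gamma_0$, the sizes are as claimed. All groups have the same size, and the deviations $|T\cap G|-M$ sum to zero. Therefore
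\begin{equation}\label{eq:kl}
k\cdot\KL(T)=\sum_G\psi\bigl(|T\cap G|-M\bigr).
\end{equation}
The tester runs the algorithm for every guess, taking the median of $O(\log n)$ runs. It accepts if, for some guess, $k$ times the answer is at most $\tau+\frac12M^{1-d}$. The permitted error in this product is at most $k^{-d}<\frac14M^{1-d}$.

\emph{Step 4: a good edge is accepted.} Suppose that a positive $j$-facet is good. For some guess, its vertices are active and $X=\zeta$. The top-$k$ set from property (iii) has $M$ members of each control group and $M+y_u$ members of each data group $u$. By \eqref{eq:taylor} and \eqref{eq:kl}, it satisfies $k\cdot\KL(T)\le\tau+\frac14M^{1-d}$. So the tester accepts.

\emph{Step 5: acceptance implies a good set.} If the tester accepts, then for some guess there is a top-$k$ set $T$ with
\[
k\cdot\KL(T)<\tau+\tfrac34M^{1-d}=O(Y^2/M).
\]
For $|y|\ge h/2$ we have $\psi(y)\ge h^2/(16M)=Y^4/(16M)$. So every group count differs from $M$ by less than $h/2$. In particular, $|T\cap i^+|-|T\cap i^-|>-h$ for each color $i$.

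By its size and property (i), $T$ contains all top candidates, no bottom candidates, and a prefix of each chain. The top candidates contribute $-h$ to the difference above, so some prefix contributes a positive amount. This can happen only for an active chain of color $i$ that is cut strictly inside part 2. We obtain one cut chain of each color. By property (ii), no other chain is cut.

Each of these $d$ prefixes has a length that differs from $b_0$ by less than $h$. If $T$ contains $j'$ whole chains, then $|j'-j|\,b<dh<b$, so $j'=j$. Hence $T$ has exactly $M+y_u$ members of each data group $u$, where $y_u$ is defined by the $d$ cut vertices. Since $\psi\ge0$, equations \eqref{eq:taylor} and \eqref{eq:kl} give $(X-\zeta)^2<1$. Thus $X=\zeta\in Z$, and these vertices form a good set.

The group of a candidate can be computed in $n^{o(1)}$ time when it is read. The tester therefore takes $n^{O(\gamma_0)}\cdot O(e_j(P_n)n^{-\delta})=O(e_j(P_n)n^{-\delta/2})$ time, contradicting Lemma~\ref{lem:cover}.
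\end{proof}

\subsection{Worst-case lower bounds}
For an explicit bound we use the standard example of points on the moment curve.

\begin{lem}\label{lem:moment}
For large $n$ and $1\le k\le n$, one can compute in polynomial time a set $P$ of $n$ points in general position with integer attributes, and a value $j\le k$, such that $e_j(P)=\Omega(B(n,k))$. In particular, $\kappa_d(\beta)\ge\mu_d(\beta)$.
\end{lem}

\begin{proof}
Let $U=(2n)^d+1$. For $x=1,\dots,n$, take the point
\[
\Bigl(x,\ x^2,\ \dots,\ x^{d-1},\ -x^d-U\textstyle\sum_{i=1}^{d-1}x^i\Bigr).
\]
These points are an invertible linear image of points on the moment curve, so they are in general position. For distinct roots $x_1,\dots,x_d\in\{1,\dots,n\}$, write $\pi(x)=-\prod_i(x-x_i)=\sum_iu_ix^i$. The positive vector $(u_1+U,\dots,u_{d-1}+U,1)$ gives point $x$ the score $\pi(x)-u_0$. So the roots form a positive $j$-facet, where $j$ counts the points with $\pi(x)>0$.

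Put $m=\lfloor n/(4d)\rfloor$ and $k'=\lceil k/(4d)\rceil$. For $i=1,\dots,\fl$, choose one root in $(3im,(3i+1)m]$ and a second root between $1$ and $k'$ places to its right. If $d$ is odd, choose one more root in $[1,k']$. Then $\pi$ is positive only between paired roots and to the left of the unpaired root. Hence $j\le d(k'-1)\le k$. There are $m^{\fl}(k')^{\ce}$ choices and at most $dk'$ values of $j$. Take the most frequent value.
\end{proof}

\begin{thm}\label{thm:lower}
Let $d\ge2$, $0\le\beta\le1$ and $\delta>0$. Consider instances of scale $\beta$ in general position, with $V=W$.
\begin{enumerate}[label=(\alph*)]
\item Assume Hypothesis~\ref{hyp:u}, and let the attributes be integers. There is an $\alpha$ such that Problem~\ref{pro:quota} with $\alpha\log n$ groups cannot be solved in $O(n^{\mu_d(\beta)-\delta})$ time. If $\beta>0$, there is a constant $g$ such that the same holds for Problem~\ref{pro:kl} with $g$ groups.
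\item Assume Hypothesis~\ref{hyp:n}, and let the attributes be real. Problem~\ref{pro:quota} with up to any given $\omega(\log n)$ groups cannot be solved in $O(n^{\kappa_d(\beta)-\delta})$ time. If $\beta>0$, the same holds for Problem~\ref{pro:kl} with up to any given $\omega(1)$ groups.
\end{enumerate}
\end{thm}

\begin{proof}
Assume $\delta<1$. Let $\chi=\mu_d(\beta)$ in case (a) and $\chi=\kappa_d(\beta)$ in case (b). There are sets $P_n$ and values $j\le n^\beta$ with $e_j(P_n)\ge n^{\chi-\delta/4}$. In case (a), Lemma~\ref{lem:moment} gives them for all large $n$. In case (b), the definition of $\kappa_d$ gives them for infinitely many $n$.

For Problem~\ref{pro:quota}, use the datasets of Theorem~\ref{thm:twins}, which have scale $\beta$. For Problem~\ref{pro:kl}, use Theorem~\ref{thm:kl} with $\gamma=\beta\delta/(2d)$, and pad the datasets to a size $n'$ between $n^{1+\gamma/\beta}$ and $n^{1+\gamma/\beta}+g$. Then $k\le2n^{\beta+\gamma}\le2(n')^\beta$, so these instances also have scale $\beta$. Since $\chi\le d$, an algorithm with exponent $\chi-\delta$ would take time
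\[
O(n^{\chi-\delta/2})=O\bigl(e_j(P_n)\,n^{-\delta/4}\bigr)
\]
on either family.

It remains to supply the attributes as advice. All datasets have $O(n^2)$ candidates. In case (a), the advice is the list of attributes. By Lemmas~\ref{lem:chains} and~\ref{lem:moment}, we are in the uniform case, with $C$ depending only on $d$. In case (b), the advice is the table of answers to all predicates that the algorithm can ask. Its exponent $C$ depends only on the algorithm. The resulting number of groups, $\alpha\log n$ or $g$, is eventually below the given bound. Both cases contradict Theorems~\ref{thm:twins} and~\ref{thm:kl}.
\end{proof}

\section{The $k$-level-based algorithm revisited}
To match these bounds in all dimensions, we need an algorithm whose cost is governed by the levels near $k$. For a dataset $P$, define
\[
E_k(P)=\max_{1\le\Delta\le k}\ \frac1\Delta\sum_{|j-k|\le\Delta}e_j(P).
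\]

\begin{thm}\label{thm:alg}
Fix $d\ge2$ and $\varepsilon>0$. On a dataset $P$ in general position with $n^{o(1)}$ groups, Problem~\ref{pro:quota}, both of its optimization versions, and Problem~\ref{pro:kl} can be solved in expected time
\[
O\bigl((B(n,k)+E_k(P))\,n^{\varepsilon}\bigr).
\]
\end{thm}

\begin{proof}
We work in the $d$-dimensional prism of pairs $(w,\lambda)$, where $w\in W$ and $\lambda$ lies between the smallest and largest attribute values. Candidate $c$ corresponds to the hyperplane $\lambda=w\cdot p(c)$. At most $d$ of these hyperplanes pass through any point. The \emph{level} of a point is the number of hyperplanes strictly above it.

For a closed simplex $\sigma$, let $H_\sigma$ be the set of hyperplanes that meet it, and let $A_\sigma$ be the set of those strictly above it. Call $\sigma$ \emph{live} if $|A_\sigma|\le k\le|A_\sigma|+|H_\sigma|$. If $(w,\lambda)\in\sigma$ witnesses a top-$k$ set $T$, then $A_\sigma\subseteq T\subseteq A_\sigma\cup H_\sigma$, so $\sigma$ is live. Every point of a live simplex has level within $|H_\sigma|$ of $k$.

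\emph{Subdivision.} Let $s$ be a large constant, $r=n^{1/s}$ and $\Delta_i=n/r^i$. We maintain live simplices at depths $i=0,\dots,s-1$, with $|H_\sigma|\le\Delta_i$ at depth $i$. For each one we store $H_\sigma$, and the size, group counts and utility of $A_\sigma$. Depth $0$ consists of the live simplices in a triangulation of the prism of constant size.

To subdivide $\sigma$ at depth $i<s-1$, put $\Delta=\Delta_{i+1}$. Form a sample $R$ by taking each member of $H_\sigma$ with probability $\pi=C_0\ln n/\Delta$, where $C_0$ is a large constant. Construct the arrangement of $R$ inside $\sigma$, and take its barycentric subdivision. As the center of a face, use the centroid of a maximal affinely independent set of its vertices. Resample until $|R|\le4C_0r\ln n$ and every new simplex $\sigma'$ has $|H_{\sigma'}|\le\Delta$. The children of $\sigma$ are the live new simplices.

A sample is accepted with probability at least $1/2$. The first condition fails with probability at most $1/4$ by Markov's inequality. For the second, the hyperplanes that meet the interior of a simplex are determined by the faces of the full arrangement that contain its vertices. So there are $n^{O(d^2)}$ such sets of hyperplanes. With high probability, $R$ meets all those of size more than $\Delta/2$. A hyperplane that meets only the boundary of $\sigma'$ passes through a vertex of $\sigma'$, and there are at most $d(d+1)\le\Delta/2$ of these. Conditioning on acceptance therefore at most doubles the expectations below.

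\emph{Leaves.} At depth $s-1$ we have $|H_\sigma|\le r$. For $I\subseteq H_\sigma$, consider the polytope of points of $\sigma$ that lie on or below the hyperplanes of $I$, and on or above those of $H_\sigma\setminus I$. If it is nonempty, it contains one of the $O(r^d)$ vertices of the arrangement of $H_\sigma$ inside $\sigma$. Each vertex is compatible with at most $2^d$ sets $I$, so we can list them all. For each $I$ with $|A_\sigma|+|I|=k$, we test whether its polytope has a point with $w\in V$. We then check the quotas on $A_\sigma\cup I$, or evaluate its divergence. The utility follows from the stored sum. Minimizing $\|w-w^o\|_1$ is a linear program in $O(d)$ variables.

Each simplex at depth $i$ takes expected time $\Delta_i\,r^{O(1)}n^{o(1)}$, where the exponent of $r$ depends only on $d$. The depth is constant, so every constructed point depends on $O(1)$ input numbers. Apart from the utility, all tests on real numbers are thus predicates.

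\emph{Counting simplices.} Let $N_i$ be the expected number of live simplices at depth $i$. Every child of $\sigma$ contains a vertex of the arrangement of $R$ inside $\sigma$. Such a vertex lies on at most $d$ sampled hyperplanes and at most $d$ facets of $\sigma$, so it belongs to $O(1)$ children. It therefore suffices to count the vertices with level within $\Delta=\Delta_{i+1}$ of $k$. Let $i_0\le s-1$ be the largest index with $\Delta_{i_0}\ge k$.

First let $i<i_0$, so that these vertices have level at most $2\Delta$. Fix a face $\phi$ of $\sigma$, of dimension $u$. Call a set of $u$ hyperplanes of $H_\sigma$ \emph{shallow} if they meet the affine hull of $\phi$ in a single point, and this point lies in $\phi$ and has level at most $2\Delta$. Each relevant vertex comes from a shallow subset of $R$, for some $\phi$.

We count shallow sets by the Clarkson--Shor argument. Sample $H_\sigma$ at rate $1/(2\Delta)$, and consider the polytope of points of $\phi$ on or above all sampled hyperplanes. By the Upper Bound Theorem, it has $O(r^{\fl})$ vertices in expectation. A shallow set is sampled and gives a vertex with probability $\Omega(\Delta^{-u})$, and each vertex comes from $O(1)$ sets. So there are $O(\Delta^ur^{\fl})$ shallow sets. Each lies in $R$ with probability $\pi^u$. Hence $\sigma$ has $\tilde O(r^{\fl})$ children in expectation, and
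\begin{equation}\label{eq:phase1}
N_i=\tilde O\bigl((n/\Delta_i)^{\fl}\bigr)\qquad(i\le i_0).
\end{equation}

Now let $i_0\le i<s-1$, so that $1\le\Delta<k$. There are $\tilde O(r^{d-1})$ vertices on the boundary of $\sigma$. An interior vertex of level $j$ is a positive $j$-facet of $P$. Each positive facet lies in the interior of at most one simplex at depth $i$, and is sampled there with probability $\pi^d$. At most $\Delta E_k(P)$ positive facets have level within $\Delta$ of $k$. Therefore
\[
N_{i+1}=\tilde O\bigl(r^{d-1}N_i+\Delta_{i+1}^{1-d}E_k(P)\bigr).
\]
With $\Phi_i=N_i\Delta_i^{d-1}$, this reads $\Phi_{i+1}=\tilde O(\Phi_i+E_k(P))$. Since $\Delta_{i_0}\le kr$, equation \eqref{eq:phase1} gives $\Phi_{i_0}=\tilde O(r^dB(n,k))$. The depth is constant, so $N_i\Delta_i\le\Phi_i=\tilde O(r^dB(n,k)+E_k(P))$ for all $i\ge i_0$. For $i<i_0$, equation \eqref{eq:phase1} gives $N_i\Delta_i=\tilde O(n^{\fl})$.

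The total expected time is $(B(n,k)+E_k(P))\,r^{O(1)}n^{o(1)}$. Taking $s$ large proves the theorem.
\end{proof}

\begin{col}\label{col:typical}
In the setting of Theorem~\ref{thm:alg}, the expected time is $O(B(n,k)\,n^{2\varepsilon})$ whenever $k=n^{o(1)}$. For each dataset and each integer $1\le k_0\le n/2$, the same bound holds for all but an $O(n^{-\varepsilon})$ fraction of the values $k\in[k_0,2k_0]$.
\end{col}

\begin{proof}
The first claim follows from \eqref{eq:cs}. For the second, put $\theta=B(n,k_0)\,n^\varepsilon$. Each $k$ with $E_k(P)>\theta$ is the center of an interval $[k-\Delta,k+\Delta]\subseteq[0,4k_0]$, with $\Delta\ge1$, on which the $e_j(P)$ sum to more than $\theta\Delta$. Choose disjoint intervals among these greedily, longest first. After tripling their lengths, they cover all such $k$. By \eqref{eq:cs}, the number of such $k$ is at most $7\theta^{-1}\sum_{j\le4k_0}e_j(P)=O(k_0n^{-\varepsilon})$.
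\end{proof}

We can now determine the worst-case exponent. The \emph{exponent} of a problem is the infimum of all $\chi$ for which it can be solved in $O(n^\chi)$ time.

\begin{thm}\label{thm:main}
Let $d\ge2$ and $0\le\beta\le1$, and assume Hypothesis~\ref{hyp:n}. Consider instances of scale $\beta$ with real attributes in general position and at most $n_p(n)=n^{o(1)}$ groups.
\begin{enumerate}[label=(\alph*)]
\item If $n_p(n)=\omega(\log n)$, then Fair Top-$k$ Selection has exponent exactly $\kappa_d(\beta)$.
\item If $\beta>0$ and $n_p(n)=\omega(1)$, then Minimum-Divergence Selection has exponent exactly $\kappa_d(\beta)$.
\end{enumerate}
\end{thm}

\begin{proof}
The lower bounds are Theorem~\ref{thm:lower}(b). For the upper bounds, apply Theorem~\ref{thm:alg}. Lemma~\ref{lem:moment} gives $B(n,k)=O(n^{\kappa_d(\beta)})$. We also have $E_k(P)\le3K_d(n,2k)$. If $\beta>0$, then $K_d(n,2k)\le K_d(n',(n')^\beta)$ for some $n'=O(n)$, and this is at most $n^{\kappa_d(\beta)+o(1)}$. If $\beta=0$, then $K_d(n,2k)=O(B(n,k))$ by \eqref{eq:cs}.
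\end{proof}

For $d=2$, this describes the ``Low Dimensions Opportunity'' of~\cite{cai26} when there are many groups.

\begin{col}
Assume Hypothesis~\ref{hyp:n} for $d=2$. The following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item For every $\varepsilon>0$, Fair Top-$k$ Selection with two real attributes in general position, up to $\log^2n$ groups and arbitrary $k$ can be solved in $O(n^{1+\varepsilon})$ time.
\item Sets of $n$ points in general position in the plane have at most $n^{1+o(1)}$ halving lines.
\end{enumerate}
\end{col}

\begin{proof}
By Theorem~\ref{thm:main}, statement (a) says that $\kappa_2(1)=1$. This implies (b). Conversely, adding at most $n$ dominating or dominated points turns all positive $j$-facets of a set into halving lines. So (b) implies $\kappa_2(1)=1$.
\end{proof}

\section{Conclusion}
For datasets in general position with between $\omega(\log n)$ and $n^{o(1)}$ groups, the cost of finding a fair scoring function is governed by the number of possible outcomes. Under non-uniform $d$-OV, this holds in the worst case at every scale of $k$, and on every preprocessed dataset when $k=n^{o(1)}$. The ordinary $d$-OV hypothesis already gives the explicit bound $n^{\fl-o(1)}k^{\ce-1}$.

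Two cases lie outside our results. Our lower bounds for few groups use the curvature of the divergence, and do not apply to quotas on a constant number of groups. Our algorithm needs general position, and the lower bounds for large ties in~\cite{cai26} show that some such restriction is necessary.

\end{document}
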